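\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S^{p-1}}
\newcommand{\Fc}{\mathcal F_c(\mathbb R^p)}
\newcommand{\Kc}{\mathcal K_c(\mathbb R^p)}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\MAD}{MAD}
\DeclareMathOperator{\midd}{mid}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\conv}{conv}

\title{Geometric depths for fuzzy random variables:\\ the admissible metrics for projection depth\\ and an obstruction for Hausdorff-type metrics}
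\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a depth function for fuzzy data on $\R^p$ is geometric depends on the metric. Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an proved that projection depth is geometric for the support-function metrics $\rho_r$ with $1<r<\infty$, and asked whether any geometric depth exists for $\rho_1$ or for the Hausdorff-type metrics $d_r$. We characterize, among all metrics, those for which projection depth is geometric. They include $\rho_1$, which is the extremal case. For $d_r$, $1\le r\le\infty$, we prove that a non-degenerate geometric depth exists if and only if $p=1$. If $p\ge2$ and the distribution is symmetric, a geometric depth for $d_r$ vanishes at every fuzzy set whose support differs from that of the center. Invariance under a single matrix which is not a similarity already forces degeneracy.
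\end{abstract}

\section{Introduction}\label{intro}

A depth function ranks fuzzy observations from the center of a distribution outwards. Following the multivariate axioms of Zuo and Serfling \cite{ZS}, Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an \cite{Axioms} call a depth \emph{geometric} for a metric $d$ if it is maximal at centers of symmetry and meets three further demands:
\begin{itemize}
\item[(a)] It is unaffected by affine changes of coordinates.
\item[(b)] It does not increase as one leaves a deepest element along a shortest path for $d$.
\item[(c)] It tends to zero as the $d$-distance to a deepest element grows.
\end{itemize}
For points of Euclidean space, (a) and (b) fit together, since affine maps take segments to segments. Two fuzzy sets, however, can be joined by many shortest paths, and a change of coordinates need not preserve them. So it is not clear which metrics admit a geometric depth.

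The two usual families of metrics are $\rho_r$, the $L^r$-distance between support functions, and $d_r$, the $L^r$-average of the Hausdorff distances between levels. The main theorem of \cite{Proj} (Theorem 3.3 there) shows that the fuzzy projection depth $D_{FP}$ is geometric for $\rho_r$ when $1<r<\infty$, as is Tukey depth \cite{Axioms}. The argument rests on the strict convexity of $L^r$ and does not reach $\rho_1$ or $d_r$. In \cite[Section 7]{Proj}, the authors pose the problem of finding a geometric depth for those metrics or proving that none exists.

The partial results known to us concern particular depths. When $p=1$, the $L^1$-type depth satisfies (b) for $\rho_1$ \cite[Theorem 4.3]{Medians}, but it fails (a) \cite[Example 4.9]{Proj}. Projection depth fails (b) for $d_r$ \cite[Proposition 3.5]{Proj}, and Tukey depth for convex sets fails it for the Hausdorff metric \cite[Proposition 4.6]{Sets}. Later work \cite{Cont} treats the semicontinuity and consistency of Tukey depth. For functional data, Gijbels and Nagy \cite{GN} showed that some other natural axioms for depth are very hard to meet.

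This paper makes two contributions. First, we replace the list of metrics in the theorem of \cite{Proj} by a necessary and sufficient condition on an \emph{arbitrary} metric (Theorem \ref{char}). Projection depth is geometric for $d$ exactly when betweenness for $d$ implies betweenness for $\rho_1$ and $d_\infty$-bounded families are $d$-bounded. In particular it is geometric for $\rho_1$, in every dimension and without moment assumptions.

Second, we settle the problem for $d_r$ over all depth functions. Read literally it has a useless solution, the indicator function of the expected value. We show that for $p\ge2$ little else is possible (Theorem \ref{affine}), that one matrix which is not a similarity suffices to make a depth degenerate (Theorem \ref{onematrix}), and that similarities cause no difficulty (Theorem \ref{similar}). The last result gives a positive, continuous depth for fuzzy numbers which is geometric for all the metrics $d_r$ and $\rho_r$ at once.

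The negative results exploit the non-uniqueness of Hausdorff segments between convex bodies, studied by Schneider \cite{Schneider}. We use the known fact that an intermediate set can be enlarged inside the intersection of two parallel bodies; see, e.g., \cite{Between}. The new step is to perform such enlargements in different coordinate systems, so that the sets escape to infinity while their depth does not decrease.

Section \ref{prelim} fixes the notation. Section \ref{Sproj} deals with projection depth and Section \ref{Sdr} with the $d_r$ metrics. Section \ref{example} shows the obstruction in a planar example. The proofs are collected in Section \ref{proofs}, and Section \ref{discussion} comments on the scope of the results.

\section{Notation and preliminaries}\label{prelim}

\subsection{Fuzzy sets}

We write $\B$ and $\Sp$ for the closed unit ball and the unit sphere of $\R^p$, and $\Kc$ for the family of non-empty compact convex sets. For $K,L\in\Kc$, let $\|K\|:=\max_{x\in K}\|x\|$ and $s_K(u):=\max_{x\in K}\langle u,x\rangle$. The \emph{excess} of $K$ over $L$ is
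\begin{equation}\label{excess}
e(K,L):=\max_{x\in K}\min_{y\in L}\|x-y\|=\max_{u\in\Sp}\big(s_K(u)-s_L(u)\big)^+,
\end{equation}
and the Hausdorff distance is $d_H(K,L):=\max\{e(K,L),e(L,K)\}=\max_{u\in\Sp}|s_K(u)-s_L(u)|$.

The class $\Fc$ of \emph{fuzzy sets} consists of the functions $A:\R^p\to[0,1]$ whose levels $A_\alpha:=\{A\ge\alpha\}$, $0<\alpha\le1$, and whose support $A_0:=\mathrm{clo}\{A>0\}$ belong to $\Kc$. Call a map on $[0,1]$ \emph{one-sidedly continuous} if it is left continuous on $(0,1]$ and right continuous at $0$. By the standard representation theorem (see \cite{DK}), a family $(K_\alpha)_{\alpha\in[0,1]}$ in $\Kc$ is the family of levels of a fuzzy set if and only if it is non-increasing and one-sidedly continuous for $d_H$. We identify $K\in\Kc$ with the \emph{crisp} fuzzy set all of whose levels are $K$. A \emph{crisp point} is a crisp singleton.

The \emph{support function} of $A$ is $s_A(u,\alpha):=s_{A_\alpha}(u)$. It is $\|A_0\|$-Lipschitz in $u$ and one-sidedly continuous in $\alpha$. Sums, scalar multiples and images under an invertible matrix $M$ are computed level by level. Thus $s_{A+\gamma\cdot V}=s_A+\gamma s_V$ for $\gamma\ge0$ and, extending support functions homogeneously to $\R^p$, $s_{M\cdot A}(u,\alpha)=s_A(M^Tu,\alpha)$.

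\subsection{Metrics and betweenness}

Let $\|\cdot\|_r$ be the $L^r$-norm for the uniform probability on $\Sp\times[0,1]$. For a function $f$ on that set, $\midd f$ and $\spr f$ denote its odd and even parts in $u$. For $r\in[1,\infty)$ and $\theta>0$, the metrics considered in \cite{Proj} are
\begin{align*}
d_r(A,V)&:=\Big(\int_0^1d_H(A_\alpha,V_\alpha)^r\,\mathrm d\alpha\Big)^{1/r},\qquad d_\infty(A,V):=\sup_{\alpha\in[0,1]}d_H(A_\alpha,V_\alpha),\\
\rho_r(A,V)&:=\|s_A-s_V\|_r,\\
d_{r,\theta}(A,V)&:=\big(\|\midd(s_A-s_V)\|_r^r+\theta\|\spr(s_A-s_V)\|_r^r\big)^{1/r}.
\end{align*}
They satisfy
\begin{equation}\label{compare}
\rho_r\le d_r\le d_q\quad(r\le q\le\infty),\qquad d_{r,\theta}\le(1+\theta)^{1/r}d_\infty .
\end{equation}
For any metric $d$ on $\Fc$, the fuzzy sets \emph{between} $A$ and $V$ form the set
$$[A,V]_d:=\{U\in\Fc: d(A,U)+d(U,V)=d(A,V)\}.$$

\subsection{Fuzzy random variables}

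We work on a non-atomic probability space, so that every empirical distribution can be realized on it. A \emph{fuzzy random variable} \cite{PR} is an $\Fc$-valued map $\X$ whose levels $\X_\alpha$ are Borel measurable for $d_H$. They form the class $L^0[\Fc]$, and those with $\mathrm E\|\X_0\|<\infty$ form $L^1[\Fc]$. Each $\X\in L^1[\Fc]$ has an expected value $\mathrm E[\X]\in\Fc$, determined by $s_{\mathrm E[\X]}=\mathrm E[s_\X]$.

For a real random variable $Y$, $\med(Y)$ is the midpoint of its interval of medians and $\MAD(Y):=\med(|Y-\med(Y)|)$. We use the conventions $0/0=0$, $c/0=\infty$ for $c>0$, and $1/\infty=0$.

\subsection{Symmetry and depth}

The notions in this subsection come from \cite{Axioms}. We say that $\X$ is \emph{$F$-symmetric} about $A$ if $s_\X(u,\alpha)-s_A(u,\alpha)$ has a distribution symmetric about $0$ for each $(u,\alpha)$.

A \emph{depth} will be a map $D:\Fc\times\mathcal H\to[0,\infty)$, where $\mathcal H\subseteq L^0[\Fc]$. A maximizer of $D(\cdot;\X)$ is a \emph{deepest element} for $\X$. In the list below, $\X\in\mathcal H$ and $U,V\in\Fc$ are arbitrary, and in P3a--P4b, $A$ is any deepest element for $\X$.
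\begin{enumerate}
\item[\bf P1.] For every invertible $M$, $M\cdot\X+V\in\mathcal H$ and $D(M\cdot U+V;M\cdot\X+V)=D(U;\X)$.
\item[\bf P2.] If $\X$ is $F$-symmetric about $U$, then $U$ is a deepest element.
\item[\bf P3a.] $D((1-\lambda)\cdot A+\lambda\cdot V;\X)\ge D(V;\X)$ for $\lambda\in[0,1]$.
\item[\bf P3b.] $D(U;\X)\ge D(V;\X)$ if $U\in[A,V]_d$.
\item[\bf P4a.] $D(A+\lambda\cdot U;\X)\to0$ as $\lambda\to\infty$, if $U\ne\{0\}$.
\item[\bf P4b.] $D(U^n;\X)\to0$ for every sequence of fuzzy sets with $d(U^n,A)\to\infty$.
\end{enumerate}
A depth is \emph{semilinear} if P1, P2, P3a and P4a hold, and \emph{geometric} for $d$ if P1, P2, P3b and P4b hold.

\section{Projection depth and its admissible metrics}\label{Sproj}

\subsection{Definition}

\begin{definition}[\cite{Proj}]
The \emph{projection depth} of $U\in\Fc$ with respect to $\X\in L^0[\Fc]$ is $D_{FP}(U;\X):=(1+O(U;\X))^{-1}$, where
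$$O(U;\X):=\sup_{(u,\alpha)\in\Sp\times[0,1]}\frac{|s_U(u,\alpha)-\med(s_\X(u,\alpha))|}{\MAD(s_\X(u,\alpha))}.$$
\end{definition}

According to \cite[Theorem 3.3]{Proj}, $D_{FP}$ has properties P1, P2, P3a and P4a, property P3b for $\rho_r$ with $1<r<\infty$, and property P4b for all the metrics $\rho_r$ and $d_r$.

\subsection{Properties}

Our first result determines exactly when the two metric-dependent properties hold. The metric need not be related in any way to the arithmetic or the topology of fuzzy sets.

\begin{theorem}\label{char}
Let $p\ge1$ and let $d$ be any metric on $\Fc$.
\begin{enumerate}
\item[(i)] $D_{FP}$ satisfies P3b for $d$ if and only if $[A,V]_d\subseteq[A,V]_{\rho_1}$ for all $A,V\in\Fc$.
\item[(ii)] $D_{FP}$ satisfies P4b for $d$ if and only if every $d_\infty$-bounded subset of $\Fc$ is $d$-bounded.
\end{enumerate}
Hence $D_{FP}$ is geometric for $d$ if and only if both conditions hold. When one of them fails, the corresponding property fails for the empirical distribution of at most $30p$ observations.
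\end{theorem}

Thus $\rho_1$ has the largest betweenness relation that projection depth can respect. For the metrics of Section \ref{prelim} we obtain the following list, in which the cases $\rho_r$ with $r>1$ and $d_r$ are those known from \cite{Proj}.

\begin{corollary}\label{list}
For every $p\ge1$, $D_{FP}$ is geometric for $\rho_r$ if $r\in[1,\infty)$, and for $d_{r,\theta}$ if $r\in(1,\infty)$. It is not geometric for $d_{1,\theta}$, nor for any $d_r$ with $r\in[1,\infty]$.
\end{corollary}

\section{Depths for the $d_r$ metrics and their properties}\label{Sdr}

\subsection{Definitions}

On $L^1[\Fc]$, the function equal to $1$ if $U=\mathrm E[\X]$ and to $0$ otherwise is a geometric depth for every metric. A weak requirement suffices to exclude it.

\begin{definition}
A depth $D$ is \emph{non-degenerate} if at least one $\X\in\mathcal H$ has a deepest element $A$ such that $D(\cdot;\X)>0$ on some $d_\infty$-neighborhood of $A$.
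\end{definition}

Projection depth is non-degenerate; see \eqref{twopoint} below. We also need to consider P1 one matrix at a time.

\begin{definition}
Given an invertible matrix $M$, a depth $D$ is \emph{$M$-invariant} if $M\cdot\X\in\mathcal H$ and $D(M\cdot U;M\cdot\X)=D(U;\X)$ for all $U\in\Fc$ and $\X\in\mathcal H$. A \emph{similarity} is a positive multiple of an orthogonal matrix.
\end{definition}

The existence result uses a center $C(\X)$. For $p\ge2$, let $\mathcal H_p:=L^1[\Fc]$ and $C(\X):=\mathrm E[\X]$. For $p=1$ no moments are needed. Let $\mathcal H_1:=L^0[\mathcal F_c(\R)]$ and define $C(\X)$ by
\begin{equation}\label{center}
s_{C(\X)}(u,\alpha):=\lim_{\gamma\uparrow\alpha}\med(s_\X(u,\gamma))\quad(\alpha>0),\qquad s_{C(\X)}(u,0):=\lim_{\gamma\downarrow0}\med(s_\X(u,\gamma)).
\end{equation}
This is the median of Sinova \emph{et al.} \cite{Sinova}, with limits inserted to ensure one-sided continuity. The next definition follows the familiar pattern of Mahalanobis depth (see \cite{ZS}).

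\begin{definition}
Let $q\in[1,\infty]$, $\X\in\mathcal H_p$ and $Y:=d_q(\X,C(\X))$. Let $\tau_q(\X)$ be the median of the conditional distribution of $Y$ given $Y>0$, with $\tau_q(\X):=0$ if $Y=0$ almost surely. The \emph{$q$-radial depth} is
$$S_q(U;\X):=\Big(1+\frac{d_q(U,C(\X))}{\tau_q(\X)}\Big)^{-1}.$$
\end{definition}

\subsection{Properties}

\subsubsection{Affine invariance}

No continuity or measurability of the depth is assumed in what follows.

\begin{theorem}\label{affine}
Let $p\ge2$ and $r\in[1,\infty]$. Let $D$ be $M$-invariant for every invertible $M$ and satisfy P3b and P4b for $d_r$. Let $A$ be a deepest element for $\X\in\mathcal H$, and suppose that $D(U;\X)>0$, where $A$ and $U$ are not both crisp points. Then $U_0=A_0$. If $r=\infty$, then $U=A$.
\end{theorem}

For symmetric distributions, P1 and P2 remove the exception for crisp points.

\begin{corollary}\label{symm}
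Let $p\ge2$, let $D$ be a geometric depth for $d_r$ with $r\in[1,\infty]$, and let $\X\in\mathcal H$ be $F$-symmetric about $A$. Then $D(U;\X)=0$ whenever $U_0\ne A_0$. If $r=\infty$, then $D(U;\X)=0$ whenever $U\ne A$.
\end{corollary}

In particular, if $\mathbb P(\X_0=A_0)=0$, almost every observation of $\X$ has depth zero. The region where the depth must vanish cannot be enlarged. For $r=\infty$ this is shown by the indicator of $\mathrm E[\X]$, and for finite $r$ by the next result.

\begin{proposition}\label{sharp}
For $\X\in L^1[\Fc]$, let $D(U;\X)$ equal $1$ if $U=\mathrm E[\X]$, equal $1/2$ if $U\neq\mathrm E[\X]$ but $U_0=(\mathrm E[\X])_0$, and equal $0$ otherwise. Then $D$ is geometric for every $d_r$ with $r\in[1,\infty)$.
\end{proposition}

\subsubsection{Invariance under a single matrix}

The proof of Theorem \ref{affine} uses nearly singular matrices, so one might hope to keep invariance under mild distortions, such as a change of unit in one coordinate. That is not possible either.

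\begin{theorem}\label{onematrix}
Let $r\in[1,\infty]$ and let $D$ satisfy P3b and P4b for $d_r$. Suppose that $D$ is $M$-invariant for one invertible matrix $M$ which is not a similarity. If $A$ is a deepest element for $\X\in\mathcal H$, then
$$D(U;\X)=0\qquad\text{whenever}\quad e(U_0,A_0)>e(A_0,U_0).$$
In particular $D(A+t\B;\X)=0$ for all $t>0$, so $D$ is degenerate. If $r<\infty$, then $D(\cdot;\X)$ vanishes on a $d_r$-dense subset of $\Fc$.
\end{theorem}

\begin{remark}\label{crisp}
If $A$ and $U$ are crisp, one can take $\beta=1$ in the proofs of Theorems \ref{affine} and \ref{onematrix}, and then all the sets constructed are crisp. So both theorems, apart from the density statement, also hold for depths defined only on $(\Kc,d_H)$, the setting of \cite{Sets}.
\end{remark}

\subsubsection{Invariance under similarities}

\begin{theorem}\label{similar}
Let $p\ge1$ and $q\in[1,\infty]$. On $\mathcal H_p$, the depth $S_q$ satisfies
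\begin{itemize}
\item P1 restricted to similarities $M$, and also P2, P3a and P4a,
\item P3b and P4b for $d_r$, for every $r\in[1,q]$,
\item P3b and P4b for $\rho_r$, for every finite $r\in[1,q]$.
\end{itemize}
Unless $\X$ is almost surely constant, $S_q(\cdot;\X)$ is everywhere positive and Lipschitz for $d_q$.
\end{theorem}

When $p=1$ every invertible matrix is a similarity. So $S_\infty$ is then a semilinear depth, defined for all fuzzy random variables, which is geometric for all the metrics $d_r$ and $\rho_r$. Combining the last two theorems gives the following dichotomy.

\begin{corollary}\label{dichotomy}
Let $r\in[1,\infty]$ and let $G$ be a group of invertible $p\times p$ matrices. There is a non-degenerate depth satisfying P1 for the matrices in $G$, P2, and P3b and P4b for $d_r$, if and only if $G$ consists of similarities. In particular, a non-degenerate geometric depth for $d_r$ exists if and only if $p=1$.
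\end{corollary}

\section{A planar example}\label{example}

Let $\X=\{\xi\}$, with $\xi$ a standard normal vector in $\R^2$, and suppose that $D$ is geometric for $d_r$ with $\X\in\mathcal H$. By P2, $\{0\}$ is a deepest element. All the sets below are crisp, so $d_r$ reduces to $d_H$.

Let $M$ double the first coordinate. It turns the unit disc $\B$ into an ellipse with semiaxes $2$ and $1$. The disc $\frac32\B$ lies between $\{0\}$ and this ellipse, the distances being $\frac32+\frac12=2$. Undoing $M$, the ellipse $K$ with semiaxes $\frac34$ and $\frac32$ is at least as deep as $\B$. In turn, $\frac98\B$ lies between $\{0\}$ and $K$, since $\frac98+\frac38=\frac32$. Therefore
$$D(\B;\X)\le D(K;\X)\le D(\tfrac98\B;\X).$$
The same argument applies to every disc centered at the origin. Hence $D(\B;\X)\le D((9/8)^n\B;\X)$ for all $n$, and P4b gives $D(\B;\X)=0$.

For comparison, $D_{FP}(U;\X)=c/(c+\|U_0\|)$, where $c\approx0.6745$ is the MAD of the standard normal distribution. The projection depths of $\B$, $K$ and $\frac98\B$ are approximately $.403$, $.310$ and $.375$. The chain above is not available for $\rho_1$, because a centered disc lies $\rho_1$-between $\{0\}$ and a centered ellipse only if the ellipse contains it (Lemma \ref{between}).

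\section{Proofs}\label{proofs}

We begin by describing betweenness for the metrics of Section \ref{prelim}.

\begin{lemma}\label{between}
Let $A,U,V\in\Fc$.
\begin{enumerate}
\item[(a)] $U\in[A,V]_{\rho_1}$ if and only if $\min\{s_A,s_V\}\le s_U\le\max\{s_A,s_V\}$ everywhere.
\item[(b)] If $d$ is $\rho_r$ or $d_{r,\theta}$ with $r\in(1,\infty)$, then $[A,V]_d\subseteq[A,V]_{\rho_1}$.
\item[(c)] If $d$ is $\rho_r$ or $d_r$ with $r\in[1,\infty)$ and $U\in[A,V]_d$, then $d_H(A_\alpha,U_\alpha)\le d_H(A_\alpha,V_\alpha)$ for every $\alpha\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $f:=s_U-s_A$ and $g:=s_V-s_U$.

(a) We have $\|f+g\|_1=\|f\|_1+\|g\|_1$ if and only if $fg\ge0$ almost everywhere. If $fg<0$ at some $(u,\alpha)$, the continuity properties of support functions give $fg<0$ on the product of a neighborhood of $u$ and a one-sided neighborhood of $\alpha$, which has positive measure. So the condition is equivalent to $fg\ge0$ everywhere.

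(b) The distance $d(A,V)$ is the $L^r$-norm of the image of $s_V-s_A$ under an injective linear map. For $\rho_r$ this map is the identity. For $d_{r,\theta}$ it is $h\mapsto(\midd h,\theta^{1/r}\spr h)$, the pair being viewed as a function on two copies of $\Sp\times[0,1]$. If $U\in[A,V]_d$, the equality case of Minkowski's inequality shows that one of $f,g$ is almost everywhere a non-negative multiple of the other. Thus $fg\ge0$ almost everywhere. This is the strict convexity argument of \cite{Axioms,Proj}.

(c) For $\rho_r$, (a) and (b) give $|s_U-s_A|\le|s_V-s_A|$, and we maximize over $u$. For $d_r$, let $\varphi,\psi,\chi$ be the functions of $\alpha$ given by $d_H(A_\alpha,U_\alpha)$, $d_H(U_\alpha,V_\alpha)$ and $d_H(A_\alpha,V_\alpha)$. Then $0\le\chi\le\varphi+\psi$, while in $L^r[0,1]$ we have $\|\varphi+\psi\|\le\|\varphi\|+\|\psi\|=\|\chi\|$. Hence $\chi=\varphi+\psi\ge\varphi$ almost everywhere, and therefore everywhere by one-sided continuity.
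\end{proof}

\begin{proof}[Proof of Theorem \ref{char}]
Properties P1 and P2 do not involve $d$ and are proved in \cite[Theorem 3.3]{Proj}. They are unaffected by our convention for a null MAD: the maps in P1 only reindex the quotients in $O$ and multiply numerator and denominator by the same positive number, and at a center of $F$-symmetry all numerators vanish.

\emph{Property P3b, sufficiency.} Let $A$ be deepest and $U\in[A,V]_d\subseteq[A,V]_{\rho_1}$. Write $m(u,\alpha):=\med(s_\X(u,\alpha))$. By Lemma \ref{between}(a),
$$|s_U-m|\le\max\{|s_A-m|,|s_V-m|\}$$
at every $(u,\alpha)$. Dividing by the MAD and taking suprema,
$$O(U;\X)\le\max\{O(A;\X),O(V;\X)\}=O(V;\X).$$

\emph{Property P3b, necessity.} Let $U\in[A,V]_d\setminus[A,V]_{\rho_1}$. By Lemma \ref{between}(a), at some $(u_0,\alpha_0)$ the value of $s_U$ is outside the closed interval whose endpoints are the values of $s_A$ and $s_V$. By right continuity at $0$, we may take $\alpha_0>0$. Since $[A,V]_d=[V,A]_d$, we may interchange $A$ and $V$ if necessary and find $c>0$ with
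\begin{equation}\label{cdef}
|s_V-s_A|(u_0,\alpha_0)<c<|s_U-s_A|(u_0,\alpha_0).
\end{equation}
Choose $\eta>0$, $\beta\in(0,\alpha_0)$ and $L\ge1$ such that
\begin{equation}\label{Vbound}
|s_V-s_A|\le c\ \text{ on }N:=\{u\in\Sp:\langle u,u_0\rangle>1-\eta\}\times(\beta,\alpha_0],\qquad|s_V-s_A|\le cL\ \text{ everywhere}.
\end{equation}
We build a sample whose median function is $s_A$ and whose MAD is small only on $N$.

Take points $z_1,\dots,z_{6p}$ in the ball $-u_0+\B$, any $p$ of which are linearly independent. By compactness there is $\kappa>0$ such that $\max_{i\in I}|\langle u,z_i\rangle|\ge\kappa$ for every $u\in\Sp$ and every set $I$ of $p$ indices. With $R:=L/\min\{\kappa,\eta,1\}$,
\begin{equation}\label{few}
\#\{i:|\langle u,Rz_i\rangle|<L\}\le p-1\qquad\text{for every }u\in\Sp.
\end{equation}
Define fuzzy sets $H^1,\dots,H^{6p}$ by the nested levels
$$H^i_\alpha:=\begin{cases}(2R+1)\B,&0\le\alpha\le\beta,\\ -Ru_0+(R+1)\B,&\beta<\alpha\le\alpha_0,\\ \{Rz_i\},&\alpha_0<\alpha\le1.\end{cases}$$
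On these three ranges, $s_{H^i}(u,\alpha)$ equals $2R+1$, $1+R(1-\langle u,u_0\rangle)$ and $\langle u,Rz_i\rangle$, respectively. Let $\mathcal Y$ have the empirical distribution of the following $30p$ observations: $12p$ copies of $\{0\}$, and the fuzzy sets $\{Rz_i\}$, $\{-Rz_i\}$ and $H^i$ for $1\le i\le6p$. Put $\X:=A+\mathcal Y$.

At any $(u,\alpha)$, at most $12p$ of the $30p$ values of $s_{\mathcal Y}$ are positive and at most $12p$ are negative. Hence $\med(s_\X)=s_A$, so $O(A;\X)=0$ and $A$ is deepest. Moreover $\MAD(s_\X)=\med(|s_{\mathcal Y}|)$, which we estimate using \eqref{few}.
\begin{itemize}
\item Outside $N$, at most $12p+3(p-1)<15p$ values of $|s_{\mathcal Y}|$ are smaller than $L$. So the MAD is at least $L$.
\item On $N$, at most $12p+2(p-1)<15p$ values are smaller than $1$. So the MAD is at least $1$.
\item At $(u_0,\alpha_0)$, at least $18p$ values do not exceed $1$. So the MAD equals $1$.
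\end{itemize}
By \eqref{cdef} and \eqref{Vbound}, $O(V;\X)\le c<O(U;\X)$. Thus $D_{FP}(U;\X)<D_{FP}(V;\X)$ and P3b fails.

\emph{Property P4b, sufficiency.} Given $\X$, take $k>0$ with $\mathbb P(\|\X_0\|\le k)>1/2$. Since $|s_\X|\le\|\X_0\|$, at every $(u,\alpha)$ we have $|\med(s_\X)|\le k$ and $\MAD(s_\X)\le2k$. Consequently $O(U;\X)\ge(\|U_0\|-k)/(2k)$. As $\|U_0\|=d_\infty(U,\{0\})$, for each $\varepsilon>0$ the set $\{U:D_{FP}(U;\X)\ge\varepsilon\}$ is $d_\infty$-bounded. By hypothesis it is $d$-bounded, and P4b follows.

\emph{Property P4b, necessity.} Let $\X$ equal $\{0\}$ or $2\B$, each with probability $1/2$. The median and the MAD of $s_\X$ are identically $1$, so
\begin{equation}\label{twopoint}
D_{FP}(U;\X)=(1+d_\infty(U,\B))^{-1}.
\end{equation}
A set which is $d_\infty$-bounded but not $d$-bounded contains a sequence with $d(U^n,\B)\to\infty$. By \eqref{twopoint}, its depths stay away from zero.
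\end{proof}

\begin{proof}[Proof of Corollary \ref{list}]
The positive statements follow from Theorem \ref{char}, Lemma \ref{between}(b) and \eqref{compare}. For the negative ones, fix $v\in\Sp$ and let $A=\{0\}$, $U=\{v\}$ and $V=v+\B$. The distances from $A$ to $U$, from $U$ to $V$ and from $A$ to $V$ are $1,1,2$ for $d_r$, and $1,\theta,1+\theta$ for $d_{1,\theta}$. So $U$ is between $A$ and $V$ for these metrics. But in the direction $-v$ we have $s_A=s_V=0$ and $s_U=-1$, whence $U\notin[A,V]_{\rho_1}$.
\end{proof}

Theorems \ref{affine} and \ref{onematrix} rest on two lemmas. The first one carries out, on the lower levels of a fuzzy set, the enlargement mentioned in the introduction.

\begin{lemma}\label{enlarge}
Let $A,U,E\in\Fc$, $r\in[1,\infty]$, $\lambda\in[0,1]$, $\beta\in(0,1]$ and $\Delta>0$ satisfy
$$e(E_\alpha,A_\alpha)\le\lambda\Delta,\qquad e(E_\alpha,U_\alpha)\le(1-\lambda)\Delta\qquad\text{for all }\alpha\le\beta.$$
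Assume also that one of the following holds:
\begin{enumerate}
\item[(a)] $d_H(A_\alpha,U_\alpha)\ge\Delta$ for all $\alpha\le\beta$;
\item[(b)] $r=\infty$ and $d_\infty(A,U)\ge\Delta$.
\end{enumerate}
Then there is $W\in[A,U]_{d_r}$ with $W_\alpha\supseteq E_\alpha$ for all $\alpha\le\beta$.
\end{lemma}

\begin{proof}
Let $Z:=(1-\lambda)\cdot A+\lambda\cdot U$. Put $W_\alpha:=\conv(Z_\alpha\cup E_\alpha)$ for $\alpha\le\beta$ and $W_\alpha:=Z_\alpha$ for $\alpha>\beta$. This family is non-increasing and one-sidedly continuous, so it defines $W\in\Fc$.

Let $\delta(\alpha):=d_H(A_\alpha,U_\alpha)$, and let $\bar\delta$ equal $\max\{\delta,\Delta\}$ on $[0,\beta]$ and $\delta$ on $(\beta,1]$. By linearity of support functions, $d_H(A_\alpha,Z_\alpha)=\lambda\delta(\alpha)$ for all $\alpha$. For $\alpha\le\beta$ we have $s_W=\max\{s_Z,s_E\}$, so \eqref{excess} gives
$$e(A_\alpha,W_\alpha)\le e(A_\alpha,Z_\alpha),\qquad e(W_\alpha,A_\alpha)=\max\{e(Z_\alpha,A_\alpha),e(E_\alpha,A_\alpha)\}.$$
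Hence $d_H(A_\alpha,W_\alpha)\le\lambda\bar\delta(\alpha)$ for all $\alpha$. In the same way, $d_H(W_\alpha,U_\alpha)\le(1-\lambda)\bar\delta(\alpha)$. Under (a), $\bar\delta=\delta$, and under (b), $\sup\bar\delta=\sup\delta$. In both cases $d_r(A,W)+d_r(W,U)\le d_r(A,U)$, and the triangle inequality gives equality.
\end{proof}

\begin{lemma}\label{transport}
Let $D$ satisfy P3b and P4b for $d_r$, and let $A$ be a deepest element for $\X\in\mathcal H$.
\begin{enumerate}
\item[(a)] If $D$ is $M$-invariant and $M\cdot W\in[M\cdot A,M\cdot U]_{d_r}$, then $D(W;\X)\ge D(U;\X)$.
\item[(b)] If $D(W^n;\X)\ge D(U;\X)$ for all $n$ and $\|W^n_\beta\|\to\infty$ for a fixed $\beta>0$, then $D(U;\X)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Multiplication by $M$ is a bijection of $\Fc$, so $M\cdot A$ is deepest for $M\cdot\X$. Apply P3b to $M\cdot\X$ and use $M$-invariance.

(b) For $\alpha\le\beta$ we have $d_H(W^n_\alpha,A_\alpha)\ge\|W^n_\beta\|-\|A_0\|$. Hence
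$$d_r(W^n,A)\ge d_1(W^n,A)\ge\beta\,(\|W^n_\beta\|-\|A_0\|)\to\infty,$$
and P4b yields $D(W^n;\X)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{affine}]
We must prove that $D(U;\X)=0$ in two cases.
\begin{enumerate}
\item[(I)] $U_0\ne A_0$, and these sets are not both singletons.
\item[(II)] $r=\infty$, $U_0=A_0$ and $U\ne A$.
\end{enumerate}

\emph{Step 1: choice of a direction.} For $u\in\Sp$, let $I_\alpha$ and $J_\alpha$ be the images of $A_\alpha$ and $U_\alpha$ under $x\mapsto\langle u,x\rangle$. They are compact intervals. Put
$$g(\alpha):=\min\{|s-t|:s\in I_\alpha,\ t\in J_\alpha\},\qquad h(\alpha):=d_H(I_\alpha,J_\alpha)=\max_{w=\pm u}|s_A(w,\alpha)-s_U(w,\alpha)|.$$
Both functions are right continuous at $0$.

In case (I), the directions with $s_A(u,0)\ne s_U(u,0)$ form a non-empty open subset of $\Sp$. One of $A_0,U_0$ contains two points $x\ne x'$, and the directions with $\langle u,x-x'\rangle\ne0$ are dense. So we can fix $u$ such that $I_0\ne J_0$ and one of these intervals has positive length. If they meet, then $g(0)=0<h(0)$. If they do not, $h(0)$ is $g(0)$ plus the larger of their lengths. In either event there is $\Delta$ with $g(0)<\Delta<h(0)$. Choose $\beta>0$ such that $g(\beta)<\Delta$ and $h\ge\Delta$ on $[0,\beta]$.

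In case (II), fix $(u,\gamma)$ with $s_A(u,\gamma)\ne s_U(u,\gamma)$ and put $\Delta:=h(\gamma)>0$. Since $g(0)=0$, there is $\beta>0$ with $g(\beta)<\Delta$.

\emph{Step 2: flattening.} For $\varepsilon>0$, let $M_\varepsilon$ be the invertible matrix given by
$$M_\varepsilon x:=\langle u,x\rangle u+\varepsilon\,(x-\langle u,x\rangle u).$$
As $M_\varepsilon^Tu=u$, it does not change support functions in the directions $\pm u$. Therefore
\begin{equation}\label{lower}
d_H(M_\varepsilon A_\alpha,M_\varepsilon U_\alpha)\ge h(\alpha)\qquad\text{for all }\alpha\text{ and }\varepsilon.
\end{equation}
Take $a\in A_\beta$ and $b\in U_\beta$ with $|\langle u,a-b\rangle|=g(\beta)$. Since $p\ge2$, there is a unit vector $v$ orthogonal to $u$. Put $y_n:=(a+b)/2+nv$. For fixed $n$, both $\|M_\varepsilon(y_n-a)\|$ and $\|M_\varepsilon(y_n-b)\|$ tend to $g(\beta)/2<\Delta/2$ as $\varepsilon\to0$. Choose $\varepsilon$, depending on $n$, so that both are at most $\Delta/2$. For $\alpha\le\beta$ we have $a\in A_\alpha$ and $b\in U_\alpha$, so
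$$e(\{M_\varepsilon y_n\},M_\varepsilon A_\alpha)\le\Delta/2,\qquad e(\{M_\varepsilon y_n\},M_\varepsilon U_\alpha)\le\Delta/2.$$

\emph{Step 3: escape to infinity.} Apply Lemma \ref{enlarge} to $M_\varepsilon\cdot A$, $M_\varepsilon\cdot U$ and $E=\{M_\varepsilon y_n\}$, with $\lambda=1/2$. By \eqref{lower}, its assumption (a) holds in case (I) and its assumption (b) holds in case (II). Write the resulting fuzzy set as $M_\varepsilon\cdot W^n$. Then $y_n\in W^n_\beta$, and $D(W^n;\X)\ge D(U;\X)$ by Lemma \ref{transport}(a). Since $\beta$ does not depend on $n$ and $\|y_n\|\to\infty$, Lemma \ref{transport}(b) gives $D(U;\X)=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{symm}]
The variable $\X+\B$ belongs to $\mathcal H$ and is $F$-symmetric about $A+\B$. So $A+\B$ is a deepest element for it, and is not a crisp point. If $D(U;\X)>0$, then $D(U+\B;\X+\B)>0$ by P1. Theorem \ref{affine} gives $U_0+\B=A_0+\B$, and $U+\B=A+\B$ if $r=\infty$. Subtracting $1$ from the support functions finishes the proof.
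\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
The only deepest element is $A:=\mathrm E[\X]$. Property P1 holds because $\mathrm E[M\cdot\X+V]=M\cdot A+V$ and each map $K\mapsto MK+V_\alpha$ is injective on $\Kc$. Property P2 holds because the mean of an integrable symmetric random variable is its center. For P3b, let $U\in[A,V]_{d_r}$. If $V=A$ then $U=A$, and if $V_0=A_0$ then $U_0=A_0$ by Lemma \ref{between}(c). Otherwise $D(V;\X)=0$. Finally, $D(U;\X)>0$ implies $d_r(U,A)\le2\|A_0\|$, which gives P4b.
\end{proof}

\begin{proof}[Proof of Theorem \ref{onematrix}]
\emph{Step 1: an averaging operation.} Let $A',U'\in\Fc$, $\beta\in(0,1]$, and let $a\le b$ be real numbers with $a+b>0$. Suppose that
\begin{equation}\label{ab}
\min_{u\in\Sp}(s_{U'}-s_{A'})(u,\alpha)\ge a,\qquad\max_{u\in\Sp}(s_{U'}-s_{A'})(u,\alpha)\ge b\qquad\text{for all }\alpha\le\beta.
\end{equation}
We claim that some element of $[A',U']_{d_r}$ has $\alpha$-levels containing $A'_\alpha+\frac{a+b}2\B$ for all $\alpha\le\beta$. Take $E:=A'+\frac{a+b}2\B$, $\Delta:=b$ and $\lambda:=(a+b)/(2b)\in(0,1]$. For $\alpha\le\beta$, \eqref{excess} and \eqref{ab} give
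$$e(E_\alpha,A'_\alpha)=\lambda\Delta,\qquad e(E_\alpha,U'_\alpha)\le\frac{a+b}2-a=(1-\lambda)\Delta,\qquad d_H(A'_\alpha,U'_\alpha)\ge\Delta.$$
The claim follows from Lemma \ref{enlarge}.

\emph{Step 2: a first enlargement.} Let $e(U_0,A_0)>e(A_0,U_0)$. By right continuity at $0$, there are real numbers $a,b$ and $\beta>0$ such that
$$e(A_\alpha,U_\alpha)<-a<b<e(U_\alpha,A_\alpha)\qquad\text{for all }\alpha\le\beta.$$
This $\beta$ stays fixed. Call $t>0$ \emph{attainable} if there is $W\in\Fc$ with
\begin{equation}\label{attain}
D(W;\X)\ge D(U;\X)\qquad\text{and}\qquad W_\alpha\supseteq A_\alpha+t\B\quad\text{for all }\alpha\le\beta.
\end{equation}
The pair $(A,U)$ satisfies \eqref{ab}. By Step 1 and P3b, $t_0:=(a+b)/2$ is attainable.

\emph{Step 3: geometric growth.} Let $\sigma_1$ and $\sigma_2$ be the smallest and the largest singular values of $M$. Since $M$ is invertible and not a similarity, $0<\sigma_1<\sigma_2$. Let $t$ be attainable and take $W$ as in \eqref{attain}. For $\alpha\le\beta$,
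$$(s_{M\cdot W}-s_{M\cdot A})(u,\alpha)\ge t\|M^Tu\|,$$
so the pair $(M\cdot A,M\cdot W)$ satisfies \eqref{ab} with the constants $t\sigma_1$ and $t\sigma_2$. Put $t':=t(\sigma_1+\sigma_2)/2$. Step 1 and Lemma \ref{transport}(a) provide $W'$ such that
$$D(W';\X)\ge D(W;\X)\qquad\text{and}\qquad W'_\alpha\supseteq A_\alpha+t'M^{-1}\B\quad\text{for all }\alpha\le\beta.$$
On $\Sp$, the support function of $M^{-1}\B$ has minimum $1/\sigma_2$ and maximum $1/\sigma_1$. So the pair $(A,W')$ satisfies \eqref{ab} with the constants $t'/\sigma_2$ and $t'/\sigma_1$. By Step 1 and P3b, the number
$$\frac{t'}2\Big(\frac1{\sigma_1}+\frac1{\sigma_2}\Big)=\mu t,\qquad\text{where }\mu:=\frac{(\sigma_1+\sigma_2)^2}{4\sigma_1\sigma_2}>1,$$
is attainable. By induction $\mu^nt_0$ is attainable for every $n$, and Lemma \ref{transport}(b) gives $D(U;\X)=0$.

\emph{Step 4: consequences.} If $U_0\supsetneq A_0$, then $e(U_0,A_0)>0=e(A_0,U_0)$, so $U$ has depth zero. This covers $U=A+t\B$, which is at $d_\infty$-distance $t$ from $A$. Now let $r<\infty$ and $V\in\Fc$, and take $R>\max\{\|V_0\|,\|A_0\|\}$. Replacing $V_\alpha$ by $R\B$ for $\alpha\le\varepsilon$ produces a fuzzy set of depth zero within $d_r$-distance $2R\varepsilon^{1/r}$ of $V$. Letting $\varepsilon\to0$ proves the density statement.
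\end{proof}

\begin{proof}[Proof of Theorem \ref{similar}]
\emph{The center.} We check that $C(\X)\in\Fc$, that $C(M\cdot\X+V)=M\cdot C(\X)+V$, and that $C(\X)=A$ if $\X$ is $F$-symmetric about $A$. For $p\ge2$ these are standard consequences of $s_{\mathrm E[\X]}=\mathrm E[s_\X]$.

For $p=1$, write $m_\X(u,\alpha):=\med(s_\X(u,\alpha))$. The functional $\med$ preserves order and commutes with affine maps of $\R$. Hence
$$[-m_\X(-1,\alpha),m_\X(1,\alpha)]=[\med(\min\X_\alpha),\med(\max\X_\alpha)]$$
is a non-increasing family of non-empty compact intervals. So the limits in \eqref{center} exist and define a non-increasing, one-sidedly continuous family, that is, a fuzzy set. For a real number $M\ne0$,
$$m_{M\cdot\X+V}(u,\alpha)=|M|\,m_\X(uM/|M|,\alpha)+s_V(u,\alpha).$$
This identity passes to the limits in \eqref{center} because $s_V$ is one-sidedly continuous. Likewise, $F$-symmetry about $A$ gives $m_\X=s_A$ and hence $C(\X)=A$.

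\emph{The scale.} Write $C:=C(\X)$. By one-sided continuity, $d_q(\X,C)$ is obtained from the random variables $d_H(\X_\alpha,C_\alpha)$ with rational $\alpha$, through a limit of Riemann sums or a supremum. So it is a finite random variable. Unless $\X$ is almost surely constant, $\tau_q(\X)$ is the median of a distribution on $(0,\infty)$, and so $0<\tau_q(\X)<\infty$. Then $S_q(\cdot;\X)$ is positive and Lipschitz for $d_q$ with constant $1/\tau_q(\X)$. In all cases $S_q(U;\X)$ is a non-increasing function of $d_q(U,C)$ which vanishes at infinity, and $C$ is the only deepest element. This proves P2.

\emph{Property P1.} Let $M=\gamma Q$ with $\gamma>0$ and $Q$ orthogonal. The map $U\mapsto M\cdot U+V$ multiplies all $d_q$-distances by $\gamma$ and commutes with the center. So it multiplies both $d_q(U,C)$ and $\tau_q$ by $\gamma$. It also preserves $\mathcal H_p$.

\emph{Properties P3a and P4a.} They follow from the identities $d_q((1-\lambda)\cdot C+\lambda\cdot V,C)=\lambda d_q(V,C)$ and $d_q(C+\lambda\cdot U,C)=\lambda d_q(U,\{0\})$.

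\emph{Property P3b.} Let $U\in[C,V]_d$. If $d$ is $d_r$ or $\rho_r$ with $r<\infty$, Lemma \ref{between}(c) gives $d_q(U,C)\le d_q(V,C)$. If $d=d_\infty$, then $q=\infty$ and the same inequality follows from the definition of $[C,V]_d$.

\emph{Property P4b.} By \eqref{compare}, each metric in the statement is bounded above by $d_q$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dichotomy}]
If $G$ consists of similarities, $S_\infty$ has the required properties by Theorem \ref{similar}. Otherwise, taking $V=\{0\}$ in P1 shows that the depth is $M$-invariant for some $M$ which is not a similarity, so it is degenerate by Theorem \ref{onematrix}. Finally, all invertible $p\times p$ matrices are similarities if and only if $p=1$.
\end{proof}

\section{Concluding remarks}\label{discussion}

The two parts of the problem posed in \cite{Proj} have different answers. Betweenness for $\rho_1$ is a condition on each direction and level separately, so affine maps preserve it, and projection depth is geometric for $\rho_1$ (Corollary \ref{list}). Projection depth respects the betweenness relation of no metric beyond that one (Theorem \ref{char}). Betweenness for $d_r$ compares distances in different directions, and only invariance under similarities can coexist with it (Corollary \ref{dichotomy}). For multivariate fuzzy data one can therefore keep affine invariance and use $\rho_r$, or keep $d_r$ and fix the Euclidean structure up to scale.

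The negative results have two limits of scope. They concern distributions which have a deepest element, since P3b and P4b say nothing otherwise. They also concern depths defined on all of $\Fc$ or, by Remark \ref{crisp}, on all of $\Kc$. The axioms of \cite{Axioms} allow smaller domains, and on crisp points the obstruction disappears because $d_r$ is then the Euclidean distance. It would be of interest to know which intermediate families of fuzzy sets admit a non-degenerate geometric depth for $d_r$.

\end{document}
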